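# The Price of Convex Penalties in Least-Squares Robust Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much robust tensor decomposition can gain from a better convex penalty. The data are an incoherent order-$K$ tensor of side $n$ and fixed Tucker rank, with $K\ge3$, observed with Gaussian noise of variance $\sigma^2$ and $s\le cn^{K-1}$ arbitrarily large corruptions. We consider least squares with an $\ell_1$ penalty on the corruption and an arbitrary data-independent convex penalty on the low-rank tensor. We show that the best worst-case squared error for the low-rank tensor is of exact order $\sigma^2(n+\min\{s,s^2/n^{K-2}\})$. The minimax rate is $\sigma^2(n+s^2/n^{K-1})$ up to a logarithmic factor, so every such penalty is polynomially suboptimal at $s\approx n^{K/2}$. If the fit must also remove most of the noise, the lower bound at this level holds under oracle tuning and gains a logarithm. A convex program that constrains the residual attains the minimax rate up to logarithmic factors.

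## 1 Introduction

Tensor data are often affected both by small dense noise and by a few very large errors. A standard model is

$$\mathcal Y=\mathcal W^*+\mathcal V^*+\mathcal E\in\mathbb R^{n\times\cdots\times n},\tag{1}$$

where the tensors have order $K$ and $N=n^K$ entries. Here $\mathcal W^*$ has mode ranks at most $r$, $\mathcal V^*$ has at most $s$ nonzero entries, and $\mathcal E$ has i.i.d. $N(0,\sigma^2)$ entries. Gu, Gui and Han [1] analyzed the program

$$\min_{\mathcal W,\mathcal V}\ \tfrac12\|\mathcal Y-\mathcal W-\mathcal V\|_F^2+\lambda R(\mathcal W)+\tau\|\mathcal V\|_1\tag{2}$$

with $R$ the overlapped Schatten-1 norm. Their aim was to control each component on its own. Under a restricted eigenvalue assumption, they stated the rate

$$\|\widehat{\mathcal W}-\mathcal W^*\|_F^2\lesssim\sigma^2(rn^{K-1}+s\log N).\tag{3}$$

The first term of (3) reflects the choice of penalty: without corruption, the tensor nuclear norm reduces it to order $n$ at fixed rank [2]. The second term charges the cost of estimating $\mathcal V^*$ to the estimate of $\mathcal W^*$. This raises two questions: (i) can any convex penalty remove that charge, and (ii) can any estimator?

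We answer both for $K\ge3$, incoherent $\mathcal W^*$ of fixed rank and unrestricted magnitude, and $s\le cn^{K-1}$.

| Estimator of $\mathcal W^*$ | Worst-case mean squared error, divided by $\sigma^2$ |
|---|---|
| (2) with the best convex $R$ and the best fixed $\lambda,\tau$ | $n+\min\{s,\ s^2/n^{K-2}\}$, up to constants |
| Best estimator of any kind | $n+s^2/n^{K-1}$, up to a factor $\log N$ each way |

For third-order tensors the first rate is $n+s$. At $s=n^{3/2}$, every convex penalty therefore incurs error at least of order $n^{3/2}$, although $n\log n$ is attainable. Moreover, for $s\ge n^{K-2}$, the full term $s\log N$ of (3) is unavoidable in (2), even under oracle tuning, if the squared error of $\widehat{\mathcal W}+\widehat{\mathcal V}$ is to stay below $\sigma^2N^{1-\varepsilon}$.

Section 2 reviews earlier work and Section 3 sets notation. Section 4 gives the lower bounds and shows that they are sharp. Section 5 describes an estimator that avoids them, and Section 6 concludes. All proofs are in the Appendix.

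## 2 Related Work

For matrices, [3] showed that a program like (2) is minimax optimal for the *sum* of the two squared errors under a spikiness constraint. Our gap does not appear in that sum, since estimating $\mathcal V^*$ alone costs order $\sigma^2s$. It appears when the errors are separated, as in [1]. For tensors, [4, 5] replaced the overlapped norm by the tensor nuclear norm and studied exact recovery. Among nonconvex methods, [6] obtained a squared error nearly linear in $s$, and [7] obtained one quadratic in the corruption fraction, given a strong signal and a good initialization.

Several lower bounds for penalized estimators are known. [8] treated sums of nuclear norms under Gaussian measurements. [9] treated coordinate-separable penalties in sparse regression, and [10] treated symmetric convex penalties in proportional asymptotics. [11] found a dimension-dependent loss for several families of penalties in contaminated multi-task learning, and [12] gave a barrier for convex losses in heteroskedastic regression. Our use of strong signals follows the large signal bias idea of Bellec [13]. Our bounds require no symmetry, separability, homogeneity or tractability of $R$. To our knowledge, no polynomial gap valid for all convex penalties was known in low-rank plus sparse decomposition.

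Our complementary results adapt existing tools. The projections in Appendix A.4, and the idea of building incoherence into a norm, are due to Yuan and Zhang [14]. Section 5 uses a variant of the Dantzig selector [15]. The minimax lower bound uses Fourier matching, as in the scalar problem solved by Kotekal and Gao [16].

## 3 Notation and Background

Fix $K\ge3$, $\sigma>0$ and a coherence level $\mu>1$. The mode-$k$ unfolding of $\mathcal X$ is $\mathbf X_{(k)}$, and $\|\mathcal X\|_{S_1}=\frac1K\sum_k\|\mathbf X_{(k)}\|_*$ is the overlapped norm. The injective norm $\|\mathcal X\|_{\rm inj}$ is the largest inner product of $\mathcal X$ with a rank-one tensor of unit Frobenius norm. Scalar functions, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ act entrywise. We write $\mathcal X_S$ for the restriction to a set $S$ of entries and $\mathbf 1_S$ for its indicator.

Let $\mathbb W$ be the set of tensors such that, for every $k$, the projection $\mathbf P_k$ onto the column space of the mode-$k$ unfolding has rank at most $r$ and diagonal entries at most $\mu r/n$. Let $\Theta$ be the set of pairs $(\mathcal W^*,\mathcal V^*)$ with $\mathcal W^*\in\mathbb W$ and $|\operatorname{supp}\mathcal V^*|\le s$. We put

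$$\Delta=\widehat{\mathcal W}-\mathcal W^*,\qquad\mathcal D=\widehat{\mathcal V}-\mathcal V^*,\qquad\operatorname{Risk}(\widehat{\mathcal W})=\sup_\Theta\mathbb E\|\Delta\|_F^2.$$

We use incoherence because Assumption 1 of [1] can fail on $\Theta$. For example, let $K=3$, let $\mathcal W^*$ be the all-ones tensor, and corrupt a whole fiber $F$. Then $\Delta=-\mathcal D=\mathbf 1_F$ lies in the cone of that assumption, so both restricted eigenvalues vanish.

With $m=\lfloor n/r\rfloor$, define

$$\varphi=\min\Big\{s,\frac{s^2}{n^{K-2}}\Big\},\qquad\Phi=\begin{cases}rs,&s\ge m^{K-2},\\ s^2/m^{K-2},&s<m^{K-2}.\end{cases}$$

For $s\le m^{K-1}$ we have $\varphi\le\Phi\le n^{K-1}$.

We use two published facts.

* **(F1)** [17] Suppose the entries of $\mathcal Z$ are independent, centered and $\sigma$-sub-Gaussian. With probability at least $1-e^{-n}$, we have $\|\mathcal Z\|_{\rm inj}\le C_K\sigma\sqrt n$, and each $p\times p'$ unfolding has spectral norm at most $C_K\sigma\sqrt{p+p'}$.
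* **(F2)** [18] Let $\mathbf M$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $L$, and let $\|\mathbb E\mathbf M\|\le p$. Then $\mathbb P(\|\mathbf M\|\ge\eta)\le N(ep/\eta)^{\eta/L}$ for $\eta\ge ep$.

## 4 Main Results

### 4.1 Lower Bounds for Every Penalty

In this subsection $1\le s\le m^{K-1}$ and $m\ge m_0$. The constants $m_0$ and $c>0$ depend only on $K$ and $\mu$, and also on $\varepsilon$ in Theorem 1. The rank may grow with $n$.

We start from a deterministic fact about convex hulls of incoherent tensors.

**Lemma 1.** *There is $\delta=\delta(\mu)\in(0,1/2]$ such that, for every $t>0$, some finite nonempty family $\mathbb F\subset\mathbb W$ has the following property. For each $\mathcal W\in\mathbb F$ there are a set $S=S(\mathcal W)$ with $1\le|S|\le s$ and a tensor $\mathcal T$ such that*

$$\mathcal W+t\delta^2\mathcal T\in\operatorname{conv}\mathbb F,\qquad\mathcal T\ge\tfrac12\text{ on }S,\qquad\|\mathcal T_{S^c}\|_F\le|S|/\kappa,\tag{4}$$

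*where $\kappa=\delta\sqrt\Phi/32$.*

At the member of $\mathbb F$ where a convex penalty is largest, moving along $\mathcal T$ does not increase the penalty. A corruption on $S$ pushes the estimate in that direction. Only the clean entries can push back, and the last inequality in (4) limits their effect.

To cover all tunings at once, call a set or function *symmetric* if it is invariant under permutations and sign changes of the entries. Call $(\widehat{\mathcal W},\widehat{\mathcal V})$ an *$R$-solution* if

* $\widehat{\mathcal W}$ is a nearest point to $\mathcal Y-\widehat{\mathcal V}$ in $\{R\le R(\widehat{\mathcal W})\}$, and
* $\widehat{\mathcal V}$ is a nearest point to $\mathcal Y-\widehat{\mathcal W}$ in some symmetric convex set.

Every solution of (2), for any $\lambda,\tau>0$, is an $R$-solution. This remains true if the loss is not squared, or if $\|\cdot\|_1$ is replaced by any symmetric convex penalty, such as a sorted $\ell_1$ norm.

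**Theorem 1.** *Let $0<\varepsilon<1$ and $m^{K/2-1}\le s\le m^{K-1}$. For every data-independent $R$ with convex sublevel sets, there is $(\mathcal W^*,\mathcal V^*)\in\Theta$ for which the following holds with probability at least $1-N^{-c}$. Every $R$-solution with $\|\Delta+\mathcal D\|_F^2\le\sigma^2N^{1-\varepsilon}$ satisfies*

$$\|\Delta\|_F^2\ge c\,\sigma^2\Phi\log N.$$

The conclusion holds simultaneously for all tuning parameters, even those chosen with knowledge of the truth. For $s\ge m^{K-2}$ the bound is $c\sigma^2rs\log N$, which is the second term of (3) multiplied by the rank.

One could give up on $\mathcal V^*$ and take a very small $\tau$. The next theorem shows that this saves at most the logarithm. Minimizing (2) over $\mathcal V$ gives the Huber case of

$$\widehat{\mathcal W}\in\arg\min_{\mathcal W}\ \sum_\omega\ell(\mathcal Y_\omega-\mathcal W_\omega)+R(\mathcal W),\tag{5}$$

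where $\lambda$ is absorbed into $R$.

**Theorem 2.** *Let $\ell$ be even, convex, Lipschitz and nonconstant, and let $R$ be a proper convex function, both independent of the data. Every measurable estimator that satisfies (5) for all $\mathcal Y$ has $\operatorname{Risk}(\widehat{\mathcal W})\ge c\,\sigma^2\Phi$.*

This includes the absolute and pseudo-Huber losses. Since $R$ may take the value $+\infty$, it also includes convex constraints on $\mathcal W$.

### 4.2 Sharp Rates at Fixed Rank

From here on, constants depend on $K,\mu,r$, and we assume $n\ge n_0$ and $1\le s\le c_0n^{K-1}$. The order of this restriction is necessary, because $n^{K-1}$ corruptions can rescale a whole slice and destroy identifiability.

Define

$$\|\mathcal X\|_{\mathbb W}=\inf\Big\{\sum_i\|\mathcal X_i\|_{S_1}:\ \mathcal X=\sum_i\mathcal X_i,\ \mathcal X_i\in\mathbb W\Big\},$$

with finite sums. This is finite because rank-one sign tensors span the space. It is a norm that dominates $\|\cdot\|_{S_1}$ and agrees with it on $\mathbb W$. We do not claim that it is efficiently computable.

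**Theorem 3.** *There are constants $C_0,C_1,C$ with the following property. Let $\tau\ge C_0\sigma$ and $\lambda=C_1\Lambda$ in (2), where either*

1. *$R=\|\cdot\|_{\mathbb W}$ and $\Lambda=\sigma\sqrt n+\tau\sqrt\varphi$, or*
2. *$R=\|\cdot\|_{S_1}$ and $\Lambda=\sigma n^{(K-1)/2}+\tau\sqrt s$.*

*Then $\operatorname{Risk}(\widehat{\mathcal W})\le C\Lambda^2$, and on $\Theta$ we have $\|\Delta\|_F\le C\Lambda$ with probability at least $1-2e^{-n}$. Also, $\|\mathcal D\|_F\le\|\Delta\|_F+2\tau\sqrt s$ whenever $\|\mathcal E\|_\infty\le\tau$.*

Take $\tau=2\sigma\sqrt{\log N}$. Case 2 establishes the rate (3) on $\Theta$ without a restricted eigenvalue assumption. Case 1 improves it to $\sigma^2(n+\varphi\log N)$. It also meets the accuracy requirement of Theorem 1 for $\varepsilon<1/K$ with high probability, so that theorem is sharp at fixed rank when $\varphi\log N\ge n$.

**Theorem 4.** *Every estimator satisfies*

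$$\operatorname{Risk}(\widehat{\mathcal W})\ge c\,\sigma^2\Big(n+\frac{s^2}{n^{K-1}\log N}\Big).$$

Combining Theorems 2 and 4 with Theorem 3 at $\tau=C_0\sigma$ gives the exact rate.

**Corollary 1.** *For fixed $K\ge3$, $\mu>1$ and $r$, with $n\ge n_0$ and $1\le s\le c_0n^{K-1}$, the infimum of the risk over the estimators of Theorem 2 is of order*

$$\sigma^2\big(n+\min\{s,\ s^2/n^{K-2}\}\big).$$

*This order is attained by a program of the form (2).*

## 5 A Constrained Estimator

We now keep both penalties of [1] and change how the residual is measured:

$$\min_{\mathcal W,\mathcal V}\ \|\mathcal W\|_{S_1}+\nu\|\mathcal V\|_1\quad\text{subject to}\quad\|\mathcal Y-\mathcal W-\mathcal V\|_\diamond\le\gamma,\quad\|\mathcal Y-\mathcal W-\mathcal V\|_\infty\le\tau.\tag{6}$$

We consider two choices of $\|\cdot\|_\diamond$. For the injective norm, put $d=n$. For the spectral norm of an $n^{\lfloor K/2\rfloor}\times n^{\lceil K/2\rceil}$ unfolding, put $d=n^{\lceil K/2\rceil}$.

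**Theorem 5.** *Under the assumptions of Section 4.2, let $\gamma=2C_K\sigma\sqrt d$, $\tau=4\sigma\sqrt{\log N}$ and $\nu=2\sqrt{rK(\mu r/n)^{K-1}}$. Then a solution of (6) satisfies*

$$\operatorname{Risk}(\widehat{\mathcal W})\le C\sigma^2\Big(d+\frac{s^2\log N}{n^{K-1}}\Big).$$

The first choice matches Theorem 4 up to logarithmic factors. At $s=\lfloor n^{K/2}\rfloor$, it improves on every estimator of Theorem 2 by a factor of order at least $\sqrt n/\log n$ for $K=3$, and $n/\log n$ for $K\ge4$. We do not claim that it can be computed efficiently.

The second choice is a semidefinite program of size polynomial in $N$. For $K\ge4$ and $s=\lfloor\sqrt{dn^{K-1}}\rfloor$, its risk is $O(\sigma^2d\log N)$, while $\varphi\gtrsim d\sqrt n$. In this regime a tractable program is polynomially better than (2) with any convex penalty, tractable or not.

## 6 Conclusions

At fixed rank and coherence, we determined how far a convex penalty can improve the low-rank error bound of [1]. The noise term drops to $n$, but the corruption term stops at $\min\{s,s^2/n^{K-2}\}$. Constraining the residual removes this obstacle up to logarithmic factors.

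Theorems 1 and 2 use signals with entries of order $\sigma N^2$, and they do not cover penalties whose shape is learned from the data. We leave open the rate for entries of order $\sigma$ and the exact dependence on a growing rank.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Choose $\delta\le1/2$ with $((1+\delta)/(1-\delta))^4\le\mu$. Let $I_1,\dots,I_r\subset[n]$ be disjoint sets of size $m$, and let $\Omega=\bigcup_lI_l^K$. Put

$$a=\max\{1,\lfloor\sqrt{s/m^{K-2}}\rfloor\}\le\sqrt m.$$

Inside each $I_l$ choose $\lfloor m/a\rfloor$ disjoint groups of size $a$. Call all these groups $A_1,\dots,A_q$, so that $q\ge rm/(2a)\ge\sqrt m/2$.

For $z\in\{-1,0,1\}^q$, let $u=\mathbf 1+\delta\sum_jz_j\mathbf 1_{A_j}\in\mathbb R^n$ and

$$\mathcal W(z)_\omega=t\,u_{\omega_1}u_{\omega_2}\mathbf 1\{\omega\in\Omega\}.$$

Each mode space is spanned by $r$ vectors supported on the sets $I_l$, with entries there in $[1-\delta,1+\delta]$. Its projection therefore has diagonal at most $\sqrt\mu/m\le\mu r/n$ for large $m$. Thus $\mathcal W(z)\in\mathbb W$. Let $\mathbb F$ consist of the $\mathcal W(z)$ for which $z$ has exactly one zero coordinate.

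Fix such a $z$, with $z_j=0$ and $A_j\subset I_l$, and put $B=A_j\times A_j\times I_l^{K-2}$. Obtain $z'$ by replacing $z_j$ with a random sign. The terms linear in this sign have mean zero, so

$$\mathbb E\mathcal W(z')=\mathcal W(z)+t\delta^2\mathbf 1_B.$$

Obtain $z''$ by setting a uniformly random coordinate of $z'$ to zero. Then $\mathcal W(z'')\in\mathbb F$. This second step changes a given entry of $\Omega$ with probability at most $2/q$, and by at most $4\delta t$. Hence

$$\mathbb E\mathcal W(z'')=\mathcal W(z)+t\delta^2\mathcal T,\qquad\mathcal T=\mathbf 1_B+\mathcal Q,$$

where $\mathcal Q$ is supported on $\Omega$ and, for large $m$,

$$\|\mathcal Q\|_\infty\le\frac8{\delta q}\le\frac12,\qquad\|\mathcal Q\|_F\le\frac{8\sqrt{rm^K}}{\delta q}\le\frac{16}\delta\sqrt{|B|/r}.$$

If $s\ge m^{K-2}$, take $S=B$. Then $s/4\le|S|\le s$, and $\|\mathcal T_{S^c}\|_F\le\|\mathcal Q\|_F\le32|S|/(\delta\sqrt{rs})$.

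Otherwise $|B|=m^{K-2}$, and we take any $S\subset B$ of size $s$. Then $\|\mathcal T_{S^c}\|_F\le17\sqrt{|B|}/\delta=17|S|/(\delta\sqrt\Phi)$. ∎

### A.2 Proof of Theorem 1

**The residual.** Let $v$ be a nearest point to $x$ in a symmetric convex set, and let $g=x-v$. Then $\langle g,\pi v-v\rangle\le0$ for every signed permutation $\pi$. Transpositions, negated transpositions and single sign changes give, for all $i,j$,

$$(g_i-g_j)(v_i-v_j)\ge0,\qquad(g_i+g_j)(v_i+v_j)\ge0.$$

So any two distinct points among the $\pm(x_i,g_i)$ are joined by a line with slope in $[0,1]$. By interpolation, $g=\psi(x)$ for some $\psi$ in the class $\Psi$ of odd, nondecreasing, 1-Lipschitz functions.

**The noise event.** Apply Lemma 1 with $t=\sigma N^2$. Pair each $\mathcal W^*\in\mathbb F$ with $\mathcal V^*=t\mathbf 1_{S(\mathcal W^*)}$. Put

$$\tau_0=\sigma\sqrt{\varepsilon\log N},\qquad\rho=\tau_0\kappa/16\le\sigma\sqrt N.$$

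For each pair, consider the event on which

* (a) $\|\mathcal E\|_\infty\le\sigma\sqrt N$;
* (b) more than $N^{1-\varepsilon}$ entries outside $S$ have $|\mathcal E_\omega|\ge\tau_0+\sigma$;
* (c) $\Xi:=\sup_{\psi\in\Psi}|\langle\psi(\mathcal E),\mathcal T_{S^c}\rangle|\le\tau_0|S|/16$.

This event has probability at least $1-N^{-c}$. For (a), use a union bound. For (b), use Chernoff's bound, since each entry qualifies with probability $N^{-\varepsilon/2-o(1)}$. For (c), writing $\psi$ as the integral of its derivative gives

$$\Xi\le\int_0^\infty\Big|\sum_{\omega\notin S}\mathcal T_\omega\operatorname{sign}(\mathcal E_\omega)\mathbf 1\{|\mathcal E_\omega|>y\}\Big|\,dy.$$

Therefore $\mathbb E\Xi\le\|\mathcal T_{S^c}\|_F\int_0^\infty e^{-y^2/4\sigma^2}dy\le2\sigma|S|/\kappa$. Moreover, $\Xi$ is $(|S|/\kappa)$-Lipschitz in $\mathcal E$. By Gaussian concentration, (c) fails with probability at most $\exp(-\frac12(\kappa\tau_0/(16\sigma)-2)^2)$. This is polynomially small in $N$, because $\Phi\ge1$ gives $\kappa\ge\delta/32$.

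**Choosing the largest penalty.** Suppose that for every pair there are a noise realization in its event and an $R$-solution with

$$\|\Delta+\mathcal D\|_F^2\le\sigma^2N^{1-\varepsilon},\qquad\|\Delta\|_F\le\rho.$$

A contradiction will prove the theorem. Fix one such realization and solution for each pair, and select the pair with the largest $R(\widehat{\mathcal W})$. Its residual is

$$\mathcal G=\mathcal E-\Delta-\mathcal D=\psi(t\mathbf 1_S+\mathcal E-\Delta)\quad\text{for some }\psi\in\Psi.$$

By (a), the argument of $\psi$ is larger on $S$ than its absolute value anywhere outside $S$. Thus $\min_S\mathcal G\ge\|\mathcal G_{S^c}\|_\infty$. If this minimum were at most $\tau_0$, then (b) would give $\|\Delta+\mathcal D\|_F^2>\sigma^2N^{1-\varepsilon}$. Hence

$$\Gamma:=\sum_{\omega\in S}\mathcal G_\omega\ge\tau_0|S|,\qquad\|\mathcal G\|_F\le\sqrt N\,\Gamma.$$

By (4), (c) and the Lipschitz property of $\psi$,

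$$\langle\mathcal G,\mathcal T\rangle\ge\Gamma/2-\Xi-\rho|S|/\kappa\ge3\Gamma/8.$$

The solution $\widehat{\mathcal W}'$ fixed for any other pair lies in the convex set $\{R\le R(\widehat{\mathcal W})\}$. The nearest point property gives $\langle\mathcal G,\widehat{\mathcal W}'-\widehat{\mathcal W}\rangle\le0$. Averaging these inequalities with the convex weights from (4) yields

$$t\delta^2\langle\mathcal G,\mathcal T\rangle\le2\rho\|\mathcal G\|_F\le2\sigma N\Gamma.$$

So $3\delta^2N/8\le2$, which is false for large $m$. ∎

### A.3 Proof of Theorem 2

Let $\tau>0$ be the Lipschitz constant of $\ell$. By optimality, there is $\mathcal G\in\partial R(\widehat{\mathcal W})$ with $\mathcal G_\omega\in\partial\ell(\mathcal Y_\omega-\widehat{\mathcal W}_\omega)$ for every $\omega$. In particular, $\|\mathcal G\|_\infty\le\tau$. The optimal value of (5) is a finite convex function of $\mathcal Y$ with subgradient $\mathcal G$. So $\mathcal G$ equals its gradient almost everywhere and is measurable.

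**The effect of one clean entry.** We claim that

$$|\mathbb E\mathcal G_\omega|\le\frac{2\tau}\sigma(\mathbb E\Delta_\omega^2)^{1/2}\qquad\text{whenever }\mathcal V^*_\omega=0.\tag{7}$$

By Jensen's inequality, we may condition on all noise entries other than $\xi=\mathcal E_\omega$. Write $g(x)$ and $D(x)$ for $\mathcal G_\omega$ and $\Delta_\omega$ when $\xi=x$.

Compare the solutions at $x<x'$. Monotonicity of $\partial R$ gives $\langle\mathcal G'-\mathcal G,\widehat{\mathcal W}'-\widehat{\mathcal W}\rangle\ge0$. By monotonicity of $\partial\ell$, each entry other than $\omega$ contributes a nonpositive term. Thus

$$(g(x')-g(x))(D(x')-D(x))\ge0.\tag{8}$$

Adding the monotonicity inequality for $\partial\ell$ at $\omega$ gives $(g(x')-g(x))(x'-x)\ge0$. So $g$ is nondecreasing.

For all but countably many $u\in(-\tau,\tau)$, there is a unique $w_u$ with $u\in\partial\ell(w_u)$, and $w_{-u}=-w_u$. Let $x_u=\sup\{x:g(x)\le u\}\in[-\infty,\infty]$, and suppose $x_u>w_u$.

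For $x<x_u$ we have $g(x)\le u$, and so $D(x)\ge x-w_u$. For $x'>x_u$ we have $g(x')>u$, so (8) gives $D(x')\ge D(x)$ for all $x<x_u$. Hence $f(x)=(\min\{x,x_u\}-w_u)_+$ satisfies $f\le|D|$ almost everywhere. Gaussian integration by parts now gives

$$\mathbb P(w_u<\xi<x_u)=\mathbb Ef'(\xi)=\sigma^{-2}\mathbb E[\xi f(\xi)]\le(\mathbb ED^2)^{1/2}/\sigma.$$

Therefore $\mathbb P(g>u)\ge\mathbb P(\xi>w_u)-(\mathbb ED^2)^{1/2}/\sigma$. This also holds trivially when $x_u\le w_u$.

Integrate over $u$, using

$$\mathbb Eg=-\tau+\int_{-\tau}^\tau\mathbb P(g>u)\,du,\qquad\mathbb P(\xi>w_u)+\mathbb P(\xi>w_{-u})=1.$$

We get $\mathbb Eg\ge-2\tau(\mathbb ED^2)^{1/2}/\sigma$. Negating $x$, $g$ and $D$ gives the opposite bound and proves (7).

**Choosing the largest penalty.** Suppose the risk is at most $\rho^2$, where $\rho=\sigma\kappa/16\le\sigma\sqrt N$. Take $\mathbb F$ with $t=\sigma N^2$, and pair each $\mathcal W^*\in\mathbb F$ with $\mathcal V^*=M\mathbf 1_{S(\mathcal W^*)}$.

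Subgradients of $\ell$ tend to $\tau$ at $+\infty$, and $\mathbb E\Delta_\omega^2\le\rho^2$ for every $M$. By Chebyshev's inequality, we can fix $M$ so large that $\mathbb E\mathcal G_\omega\ge\tau/2$ on $S$ for every pair. Then (4) and (7) give

$$\langle\mathbb E\mathcal G,\mathcal T\rangle\ge\frac{\tau|S|}4-\frac{2\tau\rho}\sigma\cdot\frac{|S|}\kappa=\frac{\tau|S|}8.$$

The subgradient bound makes $R$ Lipschitz on the set of solutions, so $\mathbb ER(\widehat{\mathcal W})$ is finite. Select the pair that maximizes it. For any other pair, marked by primes,

$$R(\widehat{\mathcal W}')-R(\widehat{\mathcal W})\ge\langle\mathcal G,\mathcal W^{*\prime}-\mathcal W^*\rangle-\tau\sqrt N(\|\Delta'\|_F+\|\Delta\|_F).$$

Take expectations and average with the weights from (4). This gives $0\ge t\delta^2\tau|S|/8-2\tau\sigma N$, which is false for large $m$. ∎

### A.4 Projections

Let $\mathbf P_k$ be the mode projections of $\mathcal W^*\in\mathbb W$, each acting on its own mode. Following [14], let $\Pi$ be the sum of those terms of $\prod_k(\mathbf P_k+\mathbf P_k^\perp)$ with at most one factor $\mathbf P_k^\perp$. Then

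$$\Pi^\perp=\sum_{j<k}\Pi_{jk},\qquad\Pi_{jk}=\mathbf P_j^\perp\mathbf P_k^\perp\prod_{l<k,\ l\ne j}\mathbf P_l,$$

and the $\Pi_{jk}$ are mutually orthogonal projections. Put $b^2=K(\mu r/n)^{K-1}$.

**(P1)** Since $\Pi\preceq\sum_k\prod_{l\ne k}\mathbf P_l$, the diagonal of $\Pi$ is at most $b^2$. Thus $\|\Pi\mathcal X\|_\infty\le b\|\Pi\mathcal X\|_F$ and $\|\Pi\mathcal X\|_F\le b\|\mathcal X\|_1$.

**(P2)** A tensor $\mathcal X$ with rank at most $r$ in $K-1$ modes is a sum of at most $r^{K-1}$ orthogonal rank-one tensors. So $|\langle\mathcal Z,\mathcal X\rangle|\le C\|\mathcal Z\|_{\rm inj}\|\mathcal X\|_F$. Applying this to each term of $\Pi$ gives $\|\Pi\mathcal Z\|_F\le C\|\mathcal Z\|_{\rm inj}$.

**(P3)** If $\mathcal X\in\mathbb W$, then $\Pi_{jk}\mathcal X$ has mode ranks at most $r$. In each mode other than $j$ and $k$, its fibers lie in the mode space of $\mathcal W^*$ or in that of $\mathcal X$. Therefore $\|\Pi_{jk}\mathcal X\|_\infty\le(\mu r/n)^{(K-2)/2}\|\Pi_{jk}\mathcal X\|_F$.

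**(P4)** Let $\mathbf U_k\mathbf S_k\mathbf V_k^\top$ be the compact SVD of $\mathbf W^*_{(k)}$, and let $\mathcal H$ be the average of the refolded matrices $\mathbf U_k\mathbf V_k^\top$. Then $\Pi\mathcal H=\mathcal H$, $\|\mathcal H\|_F\le\sqrt r$ and $\langle\mathcal H,\mathcal W^*\rangle=\|\mathcal W^*\|_{S_1}$. With $\Pi_j=\sum_{k>j}\Pi_{jk}$, every $\mathcal X$ satisfies

$$\|\Pi^\perp\mathcal X\|_F\le\sum_j\|(\Pi_j\mathcal X)_{(j)}\|_*\le K\big(\|\mathcal X\|_{S_1}-\langle\mathcal H,\mathcal X\rangle\big).\tag{9}$$

Indeed, $(\Pi_j\mathcal X)_{(j)}=\mathbf P_j^\perp\mathbf X_{(j)}\mathbf P'$ for an orthogonal projection $\mathbf P'$ with $\mathbf P'\mathbf V_j=0$. Adding the polar factor of this matrix to $\mathbf U_j\mathbf V_j^\top$ gives a matrix of spectral norm at most one. Pairing it with $\mathbf X_{(j)}$ and summing over $j$ gives the second inequality. The first is the triangle inequality.

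### A.5 Proof of Theorem 3

Let $S=\operatorname{supp}\mathcal V^*$, and let $\psi$ denote clipping to $[-\tau,\tau]$. Optimality gives

$$\mathcal G:=\mathcal E-\Delta-\mathcal D=\psi(\mathcal V^*+\mathcal E-\Delta)\in\lambda\,\partial R(\widehat{\mathcal W}).$$

If $\|\mathcal E\|_\infty\le\tau$, this implies $|\mathcal D|\le|\Delta|+2\tau\mathbf 1_S$ entrywise. That proves the last assertion.

**A basic inequality.** Put $\mathcal Z_1=3\tau\operatorname{sign}(\Delta)_S$ and $\mathcal Z=\psi(\mathcal E)+\mathcal Z_1$. The entries of $\psi(\mathcal E)$ are symmetric and $\sigma$-sub-Gaussian, and we work on the event (F1) for this tensor. By (P1) and (P2), $\|\Pi\mathcal Z\|_F\le C\Lambda$.

In case 1, (P2) and (P3) give

$$\langle\mathcal Z,\Pi^\perp\mathcal X\rangle\le C\big(\sigma\sqrt n+\tau\min\{\sqrt s,\,sn^{-(K-2)/2}\}\big)\|\Pi^\perp\mathcal X\|_F=C\Lambda\|\Pi^\perp\mathcal X\|_F$$

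for $\mathcal X\in\mathbb W$. In case 2, each $\mathbf Z_{(j)}$ has spectral norm at most $C\Lambda$. In both cases, (9) shows that for $C_1$ large enough,

$$\lambda R(\mathcal X)\ge\lambda\langle\mathcal H,\mathcal X\rangle+\langle\mathcal Z,\Pi^\perp\mathcal X\rangle+\Lambda\|\Pi^\perp\mathcal X\|_F.$$

In case 1 this is first obtained on $\mathbb W$. It extends to all $\mathcal X$ because the right side is subadditive.

Take $\mathcal X=\widehat{\mathcal W}$. Using $\Pi^\perp\mathcal W^*=0$ and $\langle\mathcal G,\Delta\rangle\ge\lambda(R(\widehat{\mathcal W})-R(\mathcal W^*))$, we obtain

$$\langle\mathcal Z-\mathcal G,\Delta\rangle+\Lambda\|\Pi^\perp\Delta\|_F\le\langle\mathcal Z-\lambda\mathcal H,\Pi\Delta\rangle\le C_2\Lambda\alpha,\qquad\alpha:=\|\Pi\Delta\|_F.\tag{10}$$

The constant $C_2$ does not depend on $C_0$ or $c_0$. Since $b\Lambda/\tau\le C(1/C_0+\sqrt{c_0})$, we can arrange that $C_2b\Lambda\le\tau/8$.

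**Curvature.** Let $J=\{\omega:|\mathcal E_\omega|>\tau/2\}$ and $h(y)=\min\{y^2,\tau|y|/2\}$. On $S$, each term of $\langle\mathcal Z-\mathcal G,\Delta\rangle$ is at least $\tau|\Delta_\omega|$. Outside $S$, the term equals $(\psi(\mathcal E_\omega)-\psi(\mathcal E_\omega-\Delta_\omega))\Delta_\omega$. This is nonnegative, and it is at least $h(\Delta_\omega)$ if $\omega\notin J$. So (10) gives

$$\sum_{\omega\notin J}h(\Delta_\omega)\le C_2\Lambda\alpha,\qquad\|\Delta\|_F\le(1+C_2)\alpha.$$

Apply (F2) to $\sum_{\omega\in J}(\Pi e_\omega)(\Pi e_\omega)^\top$, where $e_\omega$ is a coordinate tensor. Take $L=b^2\le Cn^{-2}$, $p=\mathbb P(\omega\in J)$ and $\eta=(4+4C_2)^{-2}$. For $C_0$ large we have $ep/\eta\le1/2$. Hence, with probability at least $1-e^{-n}$, every unit tensor $\mathcal X$ in the range of $\Pi$ has $\|\mathcal X_J\|_F\le\sqrt\eta$.

If $\alpha>0$, take $\mathcal X=\Pi\Delta/\alpha$. Split $\alpha=\langle\mathcal X,\Delta\rangle$ over $J$, over the remaining entries with $|\Delta_\omega|\le\tau/2$, and over the rest. By (P1),

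$$\alpha\le\frac\alpha4+\sqrt{C_2\Lambda\alpha}+\frac{2b}\tau C_2\Lambda\alpha\le\frac\alpha2+\sqrt{C_2\Lambda\alpha}.$$

So $\alpha\le4C_2\Lambda$, and $\|\Delta\|_F\le C\Lambda$ with probability at least $1-2e^{-n}$.

**Expectation.** With $\mathcal Z_1$ in place of $\mathcal Z$, inequality (10) holds for every noise realization. Entrywise,

$$(\mathcal Z_1-\mathcal G)\Delta\ge\tau|\Delta|-2\tau|\mathcal E|-\tau^2.$$

On $S$ this is immediate, and outside $S$ it follows from $y\psi(y)\ge\tau|y|-\tau^2$. Also, $C_2\Lambda\alpha\le\tau\|\Delta\|_1/8$ by (P1). Hence $\|\Delta\|_1\le3\|\mathcal E\|_1+2\tau N$ always. Since $\Lambda^2\ge\tau^2/N$, Cauchy–Schwarz bounds the contribution of the exceptional event by $C\Lambda^2N^3e^{-n/2}\le C\Lambda^2$. ∎

### A.6 Proof of Theorem 4

Rescale so that $\sigma=1$, and put $M=n^{K-1}$. For large $t$, all tensors $(t\mathbf 1+v)\otimes\mathbf 1\otimes\cdots\otimes\mathbf 1$ with $\|v\|_\infty\le1$ lie in $\mathbb W$. Taking $\mathcal V^*=0$ and $v\in\{\pm M^{-1/2}\}^n$ gives an $n$-dimensional cube of side 2. Assouad's lemma yields risk at least $cn$.

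For the second term, fix an even real Schwartz function $f$ with $\hat f=1$ on $[-1,1]$. Put $w=4\sqrt{\log N}$ and $f_w(x)=wf(wx)$, and let $\phi$ be the standard normal density. The Fourier transform of $\phi-\phi*f_w$ is $e^{-y^2/2}(1-\hat f(y/w))$, which vanishes for $|y|\le w$. The inequality $\|F\|_1\le C(\|\hat F\|_2+\|\hat F'\|_2)$ gives

$$\|\phi-\phi*f_w\|_1\le Ce^{-w^2/4}\le N^{-2}.$$

Let $\beta=s/(100Mw\|f'\|_1)\le1$ and $\zeta=f_w(\cdot-\beta)-f_w(\cdot+\beta)$. The positive and negative parts $\zeta_\pm$ have a common mass $\eta\le\beta w\|f'\|_1=s/(100M)$.

Let $\pi_\pm$ be the law that equals $\pm\beta$ with probability $1/(1+\eta)$ and otherwise has density $\zeta_\mp/\eta$. By the preceding bound, $\pi_+*\phi$ and $\pi_-*\phi$ are within $N^{-2}$ in total variation.

Under hypothesis $\pm$, take $v=\pm\beta e_1$. Draw the entries of the first slice of $\mathcal W^*+\mathcal V^*$ independently from $t+\pi_\pm$, and leave the other slices clean. By Markov's inequality, $\mathcal V^*$ is $s$-sparse with probability at least $0.99$. After conditioning on this event, the two laws of $\mathcal Y$ are within $0.02+1/N$ in total variation.

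The two low-rank tensors are at squared distance $4\beta^2M$. Le Cam's two-point bound therefore gives risk at least $cs^2/(M\log N)$. ∎

### A.7 Proof of Theorem 5

Note that $\nu=2\sqrt r\,b$, and that $\|\cdot\|_\diamond\ge\|\cdot\|_{\rm inj}$ for both choices. Put $\chi=0$ if $(\mathcal W^*,\mathcal V^*)$ is feasible for (6), and $\chi=\|\mathcal E\|_1$ otherwise. The pair $(\mathcal W^*,\mathcal V^*+\mathcal E)$ is always feasible. So, with $S=\operatorname{supp}\mathcal V^*$ and $\alpha=\|\Pi\Delta\|_F$, optimality and (9) give

$$\tfrac1K\|\Pi^\perp\Delta\|_F+\nu\|\mathcal D\|_1\le\sqrt r\,\alpha+2\nu\|\mathcal D_S\|_1+\nu\chi.\tag{11}$$

The constraints imply $\|\Delta+\mathcal D\|_{\rm inj}\le2\gamma+\chi$ and $\|(\Delta+\mathcal D)_S\|_1\le2\tau s+\chi$. Together with (P1) and (P2), these yield

$$b\|\mathcal D\|_1\ge\alpha-C(\gamma+\chi),\qquad\|\mathcal D_S\|_1\le2\tau s+\chi+\sqrt s\,\|\Delta\|_F.$$

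Substituting into (11),

$$\tfrac1K\|\Pi^\perp\Delta\|_F+\sqrt r\,\alpha\le C(\gamma+\chi+\tau sb)+2\nu\sqrt s\,\|\Delta\|_F.$$

The left side is at least $\|\Delta\|_F/K$, and $2\nu\sqrt s\le1/(2K)$ for $c_0$ small. Hence $\|\Delta\|_F\le C(\gamma+\tau sb+\chi)$.

Finally, (F1) and a union bound give $\mathbb P(\chi\ne0)\le e^{-n}+N^{-7}$. By Cauchy–Schwarz, $\mathbb E\chi^2\le C\sigma^2$. ∎
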